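# How far data order can obstruct feature selection in single-neuron autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch-size-one training of a single-neuron ReLU autoencoder on orthonormal data, where each epoch is a permutation of the dataset that may depend on the initialization. With independent sampling and a small constant step-size, the neuron is known to converge to one datapoint. We show that the order within the epochs can prevent this, and we determine by how much. For step-size $\alpha\le 1/4$ and initialization in the unit ball, a datapoint can keep weight in the limit only if one gradient step on it, taken at initialization, would make it a most correlated datapoint. For Gaussian initialization of scale $\sigma<1$ and $\Theta(n)$ datapoints in dimension $n$, this condition is asymptotically sufficient. With high probability, after discarding a vanishing fraction of the datapoints that satisfy it, every non-empty subset of the rest is the limiting support under some order. The largest support has size $n^{\gamma+o(1)}$, where $\gamma=1-(1+\alpha(2-\sigma^2))^{-2}$. Hence the limiting correlation with a datapoint that can be guaranteed for all orders is $n^{-\gamma/2+o(1)}$, strictly between the values for full-batch training and for independent sampling.

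## 1. Introduction and Related Work

When a loss has many minima, the details of the optimizer decide which features a network learns. A single-neuron autoencoder on orthonormal inputs is one of the few non-convex models in which this can be followed exactly at a constant step-size. In this model, [1] showed that randomly initialized full-batch gradient descent learns a dense mixture, whose correlation with each of $\Theta(n)$ datapoints in $\mathbb R^n$ is $\widetilde O(n^{-1/2})$. The same paper proved that, for two datapoints and a region of initializations, cyclic training with batch-size one converges to a single datapoint. It conjectured this behavior in all dimensions, for both cyclic and independent sampling.

Ghosh, Frei, Ha and Yu [2] proved the conjecture for independent sampling with step-size at most $1/5$. On the evidence of the cyclic example, they suggested that the batch-size matters more than the randomness. If a small batch were the whole explanation, the neuron would select one datapoint however each epoch is ordered. Many convergence guarantees for shuffled gradient methods do hold for arbitrary permutations [3].

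In this work we show that feature selection has no such guarantee, and we find the optimal weaker statement that replaces it. Sorting each epoch by decreasing loss already prevents selection on an open set of initializations (Section 2.2). On the other hand, no order can preserve a datapoint that starts more than one gradient step behind the leader (Section 2.3). In high dimensions this is essentially the only obstruction, and an explicit rule preserves any prescribed set of datapoints that clear the threshold by a small margin (Section 2.4). For Gaussian initialization, the resulting upper and lower bounds on the number of preserved datapoints agree up to a factor $1+o(1)$ (Section 2.5).

Adversarial data ordering was introduced by Shumailov et al. [4], who demonstrated it empirically and analyzed the second-order term of an epoch. Sorting by decreasing loss is their "high-low" policy. Other works choose permutations to speed up optimization [5, 6], or describe the implicit regularization of sampling without replacement through expansions in the step-size [7, 8]. Our question is which features are reachable over an infinite horizon at a fixed step-size. We take from [1] the coordinate form of the dynamics, the basic norm estimates, and the idea of tracking ratios of coordinates.

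## 2. Main Results

### 2.1. Setting

Let $\boldsymbol a_1,\dots,\boldsymbol a_n$ be an orthonormal basis of $\mathbb R^n$ whose first $m$ elements are the data. The loss of the neuron $\boldsymbol w\in\mathbb R^n$ on an input $\boldsymbol a$ is
$$\ell(\boldsymbol w;\boldsymbol a)=\tfrac12\big\|\boldsymbol a-\boldsymbol w\max(\langle \boldsymbol w,\boldsymbol a\rangle,0)\big\|^2 .$$
A *schedule* is a sequence $(i_t)_{t\ge0}$ such that $(i_{km},\dots,i_{km+m-1})$ is a permutation of $[m]$ for each epoch $k\ge 0$. It generates the iterates
$$\boldsymbol w(t+1)=\boldsymbol w(t)-\alpha\nabla\ell(\boldsymbol w(t);\boldsymbol a_{i_t}).$$
We write
$$c_i(t)=\langle \boldsymbol w(t),\boldsymbol a_i\rangle,\quad N(t)=\|\boldsymbol w(t)\|^2,\quad S=\{i\in[m]:c_i(0)>0\},\quad \Phi(t)=\sum_{i\in S}c_i(t)^2,$$
and set $c_{\max}=\max_{i\in S}c_i(0)$. Feature selection is measured by $\operatorname{corr}(\boldsymbol w)=\max_{i\in[m]}\langle \boldsymbol w,\boldsymbol a_i\rangle/\|\boldsymbol w\|$. Our standing assumptions are
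$$0<\alpha\le 1/4,\qquad \|\boldsymbol w(0)\|\le1,\qquad S\neq\emptyset,\qquad c_i(0)\ne0\ \text{ for all } i\in[m].\tag{1}$$

A step on a datapoint with $c_i<0$ does nothing. A step on a datapoint with $c_i>0$ and $u=c_i^2$ gives
$$c_i'=(1-\alpha u)\,G(N,u)\,c_i,\qquad c_j'=(1-\alpha u)\,c_j\ \ (j\ne i),\qquad G(N,u):=1+\frac{\alpha(2-N)}{1-\alpha u}.\tag{2}$$
We call $G(N,u)$ the *gain* of the step and put $g(N)=G(N,0)$. An index $i\in[n]$ *survives* if $c_i(t)$ does not tend to zero. This definition does not require the iterates to converge.

### 2.2. An Example: Hardest Datapoint First

The gain increases with $u$, which favors large coordinates. However, each coordinate shrinks while it waits for its turn. A smaller coordinate that is visited first can therefore receive the larger gain.

**Proposition 1** *Let $2\le m\le n$ and $0<\alpha\le1/4$. Suppose that each epoch visits the datapoints in decreasing order of their loss at the start of that epoch. Then there is a non-empty open subset of the unit ball from which all $m$ datapoints survive.*

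Thus the convergence theorem [1, Theorem 4] depends on the order, even for $m=n=2$. The open set we construct is small. The remaining results cover typical initializations.

### 2.3. Arbitrary Schedules

Define the set of *eligible* indices
$$E=\{i\in S:\ G(N(0),c_i(0)^2)\,c_i(0)\ge c_{\max}\}.$$
By Eq. (2), $i\in E$ exactly when one step on $\boldsymbol a_i$ from $\boldsymbol w(0)$ makes $\boldsymbol a_i$ a most correlated datapoint. The following is proved in Appendix A.

**Theorem 2** *Assume (1), take any schedule, and let $A$ be its set of survivors. Then:*

1. *$\emptyset\neq A\subseteq E$.*
2. *For all $t$, $\ \max_{j\in[m]}c_j(t)\le(1+2\alpha)^2\min_{i\in A}c_i(t)$.*
3. *$|A|^{-1/2}\le\liminf_{t}\operatorname{corr}(\boldsymbol w(t))\le\sup_t\operatorname{corr}(\boldsymbol w(t))\le(1+2\alpha)^2|A|^{-1/2}$.*
4. *If $A=\{i\}$, then $\boldsymbol w(t)\to\boldsymbol a_i$.*

In particular, the survivors always have weights within a factor $9/4$ of each other.

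### 2.4. Steering to a Prescribed Mixture

For $\varepsilon>0$, the indices that are eligible with margin $\varepsilon$ form the set
$$E_\varepsilon=\{i\in S:\ g(N(0))\,c_i(0)\ge e^{\varepsilon}c_{\max}\}\subseteq E .$$
Theorem 2 has a converse when the eligible coordinates carry little of the initial mass. The proof is in Appendix B.

**Theorem 3** *For every $\alpha\in(0,1/4]$ and $\kappa>0$ there is $M_0\in(0,1)$ with the following property. Suppose that the initialization satisfies (1) and*

1. *$\Phi(0)\ge\kappa$,*
2. *$M:=|E|\,c_{\max}^2\le M_0$.*

*Let $\varepsilon=(\log(1/M))^{-2}$. Then every non-empty $A\subseteq E_\varepsilon$ is the set of survivors of some schedule.*

The schedule is computed online. It first moves each member of $A$ between the beginning and the end of the epoch until the members are nearly tied. From then on it visits $A$ first, in decreasing order of loss.

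### 2.5. Random Initialization

Let $R_{\rm surv}$ be the largest number of survivors over all schedules. Let $R_{\lim}$ be the number of datapoints to which some schedule converges. The following is proved in Appendix C.

**Corollary 4** *Fix $\alpha\in(0,1/4]$, $\sigma\in(0,1)$ and $\nu\in(0,1]$. Let $\nu n\le m\le n$ and $\boldsymbol w(0)\sim\mathcal N(0,\sigma^2\mathbf I_n/n)$, and set*
$$\rho=1+\alpha(2-\sigma^2),\qquad \gamma=1-\rho^{-2}.$$
*As $n\to\infty$, both $R_{\rm surv}/|E|$ and $R_{\lim}/|E|$ tend to $1$ in probability, and*
$$\frac{|E|}{\rho\,\big(m/\sqrt{4\pi\log m}\,\big)^{\gamma}}\ \xrightarrow{\ d\ }\ W^{1-\gamma},\qquad W\sim\mathrm{Exp}(1).$$
*Moreover, with probability tending to one:*

1. *every schedule has $\liminf_t\operatorname{corr}(\boldsymbol w(t))\ge|E|^{-1/2}=n^{-\gamma/2+o(1)}$;*
2. *some schedule has $\sup_t\operatorname{corr}(\boldsymbol w(t))\le3|E|^{-1/2}$.*

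The experiments of [1] use $\alpha=1/4$ and $\sigma=0.1$, which give $\gamma\approx0.554$. For large $n$, reordering can then hold the correlation near $n^{-0.277}$ forever. It cannot hold it at the full-batch level $\widetilde O(n^{-1/2})$.

**Remark 5** *Our schedules depend on $\boldsymbol w(0)$ and may change between epochs. They therefore do not contradict [1, Conjecture 6], which concerns independent sampling and a fixed cyclic order. They show that its conclusion cannot follow merely from using batch-size one and visiting each datapoint once per epoch.*

## 3. Conclusion

In this model, control of all the permutations is worth at most one gradient step at initialization, and in high dimensions it is worth almost exactly that much. At any fixed step-size $\alpha\le1/4$, this is enough to replace one learned datapoint by a mixture of polynomially many. For larger batches the schedule also decides which datapoints share a step, and we leave the reachable supports in that case open.

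## Appendix A. Proofs for Section 2.3

### A.1. Rescaled Dynamics

Lemma 6 below shows that the coordinates keep their signs, so only steps on $S$ have an effect. Let $u_t=c_{i_t}(t)^2$ if $i_t\in S$, and $u_t=0$ otherwise. Define
$$D(t)=\prod_{s<t}(1-\alpha u_s),\qquad x_i(t)=\frac{c_i(t)}{D(t)},\qquad \Gamma_t(x)=G\big(N(t),x^2D(t)^2\big).$$
By Eq. (2), $x_i$ changes only when $i\in S$ is visited, and a visit at time $t$ multiplies it by $\Gamma_t(x_i(t))$. We write $x_i^k=x_i(km)$, $X_k=\max_{i\in S}x_i^k$, and $\Psi=N-\Phi$.

Squaring and summing Eq. (2) gives
$$N'-N=\alpha u\,[\,h(N)-\alpha u(4-3N)\,],\qquad h(N):=4(1-N)+\alpha(2-N)^2.\tag{3}$$
The function $h$ is decreasing on $[0,2]$ and vanishes at $N_\star=2-2/(1+\sqrt{1+\alpha})$. Put $g_\star=g(N_\star)=2\sqrt{1+\alpha}-1$. The equation $h(N_\star)=0$ and the inequality $\sqrt{1+\alpha}<1+\alpha/2$ give
$$1<N_\star\le\tfrac{17}{16},\qquad 1+\tfrac{15}{16}\alpha\le g_\star\le\tfrac54,\qquad \frac{\alpha}{g_\star}\le\frac{16}{79},\qquad g_\star^2>1+2\alpha .\tag{4}$$
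In terms of $d=N_\star-N$ and $q=4+\alpha(4-N-N_\star)$, Eq. (3) reads
$$d'=(1-\alpha uq)\,d+\alpha^2u^2(4-3N_\star+3d).\tag{5}$$
We compare gains using the identity
$$G(N,v)-G(N',v')=\alpha\,\frac{(N'-N)(1-\alpha v)+\alpha(2-N)(v-v')}{(1-\alpha v)(1-\alpha v')}.\tag{6}$$

### A.2. Proof of Theorem 2

We use the three lemmas of Section A.3. Fix $i\in S$ and let $\vartheta_k=x_i^{k+1}/X_k$. This compares coordinate $i$ after its visit in epoch $k$ with the leader before its visit. We claim that
$$\vartheta_k<1\quad\Longrightarrow\quad \vartheta_{k+1}\le\vartheta_k\Big(1-\frac{\alpha^2(1-\vartheta_k^2)\Phi(0)}{32m}\Big).\tag{7}$$

Let $s$ be the time in epoch $k$ at which an index attaining $X_k$ is visited. Let $T=(k+1)m$, and let $t$ be the time in epoch $k+1$ at which $i$ is visited. Every coordinate visited in epoch $k$ has rescaled value at most $X_k$ when visited, so $\Gamma_T(X_k)\le\Gamma_s(X_k)$ by Lemma 7(b).

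By Lemma 8, either $N(T)\le1$ or $X_{k+1}\le\sqrt2X_k$. Lemma 7(a) or 7(b), respectively, gives $\Gamma_t(X_k)\le\Gamma_T(X_k)$. Hence $X_{k+1}\ge X_k\Gamma_s(X_k)\ge X_k\Gamma_t(X_k)$, and
$$\vartheta_{k+1}\le\vartheta_k\,\frac{\Gamma_t(\vartheta_kX_k)}{\Gamma_t(X_k)} .$$
Lemma 6(c) gives $X_k^2D(t)^2\ge\Phi(0)/(16m)$, so (7) follows from Lemma 7(c).

During epoch $k$ we have $c_i(t)\le x_i^{k+1}D(km)\le\vartheta_k$. By (7), an index $i\in S$ can therefore survive only if $\vartheta_k\ge1$ for all $k$.

If $i\in S\setminus E$, then Lemma 7(a) gives $\vartheta_0\le c_i(0)\Gamma_0(c_i(0))/c_{\max}<1$. Such an index does not survive, and
$$x_i^{k+1}<X_k\qquad\text{for all } i\in S\setminus E,\ k\ge0.\tag{8}$$
For $j\notin S$ we have $c_j(t)=c_j(0)D(t)\to0$, because $\sum_tu_t=\infty$ by Lemma 6(c). Since $\Phi(t)\ge\Phi(0)$, some index survives. This proves part 1.

For $i\in A$, the bound $\vartheta_k\ge1$ and Lemma 6(a) give $X_k\le(1+2\alpha)x_i^k$. Thus, for $t$ in epoch $k$ and $j\in S$,
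$$x_j(t)\le(1+2\alpha)X_k\le(1+2\alpha)^2x_i(t).$$
This proves part 2 and the upper bound in part 3. The lower bound holds because $\sum_{i\in A}c_i(t)^2/N(t)\to1$.

Finally, Lemma 6(b) and $\sum_tu_t=\infty$ give $\liminf_t N(t)\ge1$. If $A=\{i\}$, this and $c_i(t)\le1$ imply $c_i(t)\to1$. ■

### A.3. Auxiliary Lemmas

**Lemma 6** *Under (1), every schedule has the following properties.*

*(a) Signs are preserved and $N(t)\le N_\star$. For $i\in S$ we have $c_i(t)\le1$, strictly if $c_i(0)<1$. Every gain lies in $[g_\star,1+2\alpha]$.*

*(b) Each step satisfies $N'-1\ge(1-4\alpha u)(N-1)$. Hence $N(t)\ge\min(N(s),1)$ for $t\ge s$. If $N\ge1$, then $-\alpha^2u^2(2-N)\le N'-N\le\alpha^2u$.*

*(c) $\Phi(t)\ge\Phi(0)$. The sum of $u_t$ over epoch $k$ lies in $[\Phi(0)/4,\,N(km)]$. For $km\le t\le(k+1)m$, we have $D(t)/D(km)\ge1-\alpha N(km)\ge1/2$.*

**Proof** Parts (a) and (b) refine [1, Lemmas 22 and 24–26].

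(a) We use induction. The multipliers in Eq. (2) are positive, and the bounds on the gain follow from $u\le N\le N_\star$. The visited coordinate satisfies $c'\le c(1+2\alpha(1-c^2))$. The right side is strictly increasing on $[0,1]$ and equals $1$ at $c=1$.

It remains to check $d'\ge0$ in Eq. (5), which is clear if $\alpha uq\le1$. Otherwise $u>4/5$, since $q\le5$. Then $d<1$ and $\alpha uq-1\le\alpha u(q-4)\le3\alpha^2u$, so
$$d'\ge\alpha^2u\,[\,u(4-3N_\star)-3d(1-u)\,]\ge\alpha^2u\,\big[\tfrac45\cdot\tfrac{13}{16}-\tfrac35\big]>0 .$$

(b) Since $u\le N$, the bracket in Eq. (3) is at least $4(1-N)+4\alpha(1-N)^2$. This gives the first two claims. For $N\ge1$, use $0\le h(N)\le\alpha$ and $0<4-3N\le2-N$.

(c) We have $N(t)\ge N(0)$ and $\Psi$ is non-increasing, so $\Phi(t)\ge\Phi(0)$. Within an epoch, each coordinate only shrinks before its visit. Hence $\sum u_t\le N(km)$, which gives the bound on $D$. That bound shows in turn that $i\in S$ is visited with $u\ge c_i(km)^2/4$. ■

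**Lemma 7** *Let $s\le t$ and $0<xD(s)\le1$.*

*(a) If $N(s)\le1$, then $\Gamma_t(x)\le\Gamma_s(x)$.*

*(b) The same conclusion holds if each index of $S$ visited during $[s,t)$ has rescaled value at most $\sqrt2\,x$ when visited.*

*(c) For $0<\vartheta\le1$, $\ \Gamma_t(\vartheta x)\le\big(1-\tfrac12\alpha^2(1-\vartheta^2)x^2D(t)^2\big)\Gamma_t(x)$.*

**Proof** Part (a) holds because $N(t)\ge N(s)$ and $D(t)\le D(s)$.

For (b), consider one step, and let $v=x^2D^2$ and $v'=v(1-\alpha u)^2$. The hypothesis says $u\le2v$. If $N\le1$, apply (a). Otherwise, by Lemma 6(b), the numerator in Eq. (6) is at least
$$\alpha^2u(2-N)\,[\,v(2-\alpha u)-u(1-\alpha v)\,]=\alpha^2u(2-N)(2v-u)\ge0 .$$

For (c), let $v=x^2D(t)^2$. Eq. (6) gives $G(N,v)-G(N,\vartheta^2v)\ge\frac{15}{16}\alpha^2(1-\vartheta^2)v$, and $G(N,v)\le5/3$. ■

**Lemma 8** *If some gain in epoch $k$ exceeds $\sqrt2$, then $N((k+1)m)<1$.*

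**Proof** Let $N$ be the squared norm just before that step. The gain is at most $1+(2-N)/(4-N)$, which decreases in $N$ and equals $24/17<\sqrt2$ at $N=3/5$. Thus $N<3/5$.

From this step to the end of the epoch, the values $u_t$ sum to at most $N$, and the squared norm stays at least $N$. By Eq. (3),
$$N((k+1)m)\le N(1+\alpha h(N))\le N(\tfrac94-N)<1 .\qquad■$$

## Appendix B. Proofs for Sections 2.2 and 2.4

### B.1. Keeping a Mixture Balanced

For non-empty $A\subseteq S$, let $p=\sum_{i\in A}c_i^2/(|A|N)$, so that $p\le1/|A|$. Call an iterate *balanced on $A$* if:

1. $N\ge1$;
2. $c_j<c_i$ for all $j\in S\setminus A$ and $i\in A$;
3. consecutive entries of the sorted list $(\log c_i)_{i\in A}$ differ by at most $\alpha p/5$.

**Proposition 9** *Suppose $\boldsymbol w(km)$ is balanced on $A$. Let epoch $k$ visit $A$ in increasing order of $c_i(km)$, and then the other indices in any order. Then $\boldsymbol w((k+1)m)$ is balanced on $A$. If every later epoch follows the same rule, the set of survivors is $A$.*

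**Proof** Let $p$ denote its value at time $km$. The numbers $\log c_i(km)$, $i\in A$, span at most $\alpha/5\le1/20$. Hence each $c_i(km)^2$ is within a factor $e^{1/10}$ of their mean $pN(km)$. On $[1,17/16]$ we have $N(1-N/4)^2\ge9/16$. Lemma 6(c) therefore gives, for $i\in A$ and all $t$ in the epoch,
$$p/2\le (x_i^k)^2D(t)^2\le6p/5.\tag{9}$$

*Indices outside $A$.* Let $i\in A$ be visited at time $s$, and $j\in S\setminus A$ at time $t>s$. Since $X_k\le e^{1/20}x_i^k$, Lemma 7(b) gives $\Gamma_t(x_i^k)\le\Gamma_s(x_i^k)$. Put $\vartheta=x_j^k/x_i^k<1$. By Lemma 7(c) and (9),
$$x_j^{k+1}/x_i^{k+1}\le\vartheta\,\big(1-\alpha^2(1-\vartheta^2)p/4\big).\tag{10}$$
For $j\notin S$, the ratio $|x_j|/x_i$ does not increase either. Thus condition 2 persists and $p$ does not decrease. Condition 1 persists by Lemma 6(b).

*Indices in $A$.* We may assume $|A|\ge2$. Let $i,j\in A$ be visited consecutively, with gains $G(N,u)$ and $G(N',\tilde u)$. Let $\zeta=\log(x_j^k/x_i^k)\in[0,\alpha p/5]$. Then $\tilde u=e^{2\zeta}(1-\alpha u)^2u$, and $2\zeta\le\alpha u$ by (9). It follows that
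$$\alpha u^2\le u-\tilde u\le2\alpha u^2 .$$
By Lemma 6(b), the numerator in Eq. (6) with $(v,v')=(u,\tilde u)$ lies between $0$ and $\alpha^2u(1+2u)$. Since $u\le6p/5\le3/5$, Eq. (4) gives
$$0\le\log\frac{G(N,u)}{G(N',\tilde u)}\le\frac{\alpha^3u\,(1+2u)}{g_\star(1-\alpha u)^2}\le\frac4{79}\cdot\frac65\cdot3.05\,\alpha p<0.19\,\alpha p .$$
Consequently
$$-0.19\,\alpha p\le\log(x_j^{k+1}/x_i^{k+1})\le\zeta.\tag{11}$$
Listed in the old order, the new logarithms thus form a chain whose steps have size at most $\alpha p/5$. Every gap in the newly sorted list is crossed by a step of this chain. So condition 3 persists.

If the rule is repeated forever, (9) shows that all of $A$ survives. By (10) and Theorem 2, no other index does. ■

### B.2. Proof of Proposition 1

For $c_i>0$ the loss is $\frac12(1-(2-N)c_i^2)$. When $S=[m]$, sorting by decreasing loss is therefore the rule of Proposition 9 with $A=[m]$.

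Choose a unit vector $\boldsymbol w^\circ$ in the span of the data with $m$ distinct positive coordinates, whose sorted logarithms have gaps at most $0.19\alpha/m$. Here $p=1/m$, and this remains true along the trajectory. By (11), the gaps after one epoch are still at most $0.19\alpha/m$. The first step gives $N=1+\alpha^2u(1-u)>1$, and $N>1$ persists by Lemma 6(a,b).

After one epoch, the balance conditions thus hold strictly. Near $\boldsymbol w^\circ$ the order of the first epoch is constant, so $\boldsymbol w(m)$ is continuous in $\boldsymbol w(0)$. Hence every initialization in the open unit ball that is close enough to $\boldsymbol w^\circ$ is balanced at time $m$. Proposition 9 completes the proof. ■

### B.3. Proof of Theorem 3

By Proposition 9, it suffices to reach an iterate balanced on $A$ at the start of some epoch.

Put $\delta=\varepsilon/5$. Asymptotic notation refers to $M\to0$, with constants depending only on $\alpha$ and $\kappa$. Here $\widetilde O$ also hides a power of $1/\delta$. In particular, $\widetilde O(M)=o(\delta^C)$ for each fixed $C$.

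Write $D_k,\Phi_k,\Psi_k,d_k$ for values at time $km$, and set
$$g_k=g(N(km))=g_\star+\alpha d_k,\qquad \beta=\frac{\alpha^2(2-N_\star)}{g_\star^3},\qquad L=\frac{10}{\beta}\log\frac1\delta .$$

**The schedule.** We compare all coordinates with a reference value $\xi_k$. It grows like a coordinate visited at the very end of each epoch, but it does not affect the iterates:
$$\xi_0=e^{3\delta}c_{\max},\qquad \xi_{k+1}=\xi_k\Gamma_{(k+1)m}(\xi_k).$$
Define
$$V_k=\xi_k^2D_k^2,\qquad\tau_k=\sum_{l<k}V_l,\qquad y_i^k=\log(x_i^k/\xi_k),\qquad r_i^k=y_i^k+\log g_k .$$
In epoch $k$, an index $i\in A$ is *early* if
$$r_i^k\le\log g_\star-2\delta.\tag{12}$$
All other members of $E$ are *late*. The epoch visits the early indices, then $[m]\setminus E$, then the late indices.

Let $K$ be the first $k$ at which either $\tau_k\ge L$ or the following condition fails:
$$V_k\le1/2\quad\text{and}\quad y_j^k\le-\delta\ \text{ for all } j\in S.\tag{13}$$
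We will show that $\boldsymbol w(Km)$ is balanced on $A$. Below, all epochs have index $k<K$, and bounds on values at epoch boundaries also hold at $k=K$.

**Step 1: the norm and the reference value.** By (13), each step of epoch $k$ has $u\le V_k\le1/2$. Since $4-N-N_\star\ge3u$, Eq. (5) gives
$$d'-\alpha V_k/4\le(1-4\alpha u)(d-\alpha V_k/4).$$
Hence $d\le d_k+V_k$ throughout the epoch. With $\lambda=e^{-\alpha\kappa/2}$, Lemma 6(c) also gives
$$(d_{k+1}-\alpha V_k/4)_+\le\lambda\,(d_k-\alpha V_k/4)_+,\qquad\Psi_{k+1}\le\lambda\Psi_k.\tag{14}$$
In particular $d_{k+1}\le\lambda d_k+V_k$. So $\eta_k:=d_k+\Psi_k+V_k$ satisfies
$$\sum_{k<K}\eta_k=O(1+L)=O(\log(1/\delta)).\tag{15}$$

Every gain in epoch $k$, and also $\xi_{k+1}/\xi_k$, equals $g_\star e^{O(\eta_k)}$. Therefore both $V_{k+1}/V_k$ and $\Phi_{k+1}/\Phi_k$ equal $(g_\star D_{k+1}/D_k)^2e^{O(\eta_k)}$. On the other hand, $\Phi_k=N_\star-d_k-\Psi_k\ge\kappa$ implies $\Phi_{k+1}/\Phi_k=e^{O(\eta_k)}$. Thus
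$$g_\star D_{k+1}/D_k=e^{O(\eta_k)},\qquad V_{k+1}/V_k=e^{O(\eta_k)}.\tag{16}$$
Combining (14)–(16), for a constant $C$ we obtain
$$\delta^CV_0\le V_k\le\delta^{-C}V_0,\qquad |E|V_k=\widetilde O(M),\qquad \eta_k=O(\lambda^k)+\widetilde O(V_0).\tag{17}$$
The lower bound on $V_k$ shows that $K$ is finite.

**Step 2: the effect of one epoch.** A step changes $N$ by $O(V_k\eta_k)$, by Eq. (5), and changes $\log D$ by $O(V_k)$. The early and late blocks each contain at most $|E|$ steps. Within the early block, therefore,
$$N(t)=N(km)+\widetilde O(M\eta_k),\qquad D(t)=D_k(1+\widetilde O(M)).$$
Within the late block, the same holds with $N((k+1)m)$ and $D_{k+1}$. Taylor expansion gives
$$\log G(N,u)=\log g(N)+\beta g_\star^2u+O\big(u(u+N_\star-N)\big).$$
Substitute $u=V_ke^{2y_i^k}(D(t)/D_k)^2$ and use (16). Up to errors $\widetilde O(M\eta_k)$, the logarithm of the gain is

- $\log g_k+\beta V_ke^{2r_i^k}$ for an early index,
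- $\log g_{k+1}+\beta V_ke^{2y_i^k}$ for a late index,
- $\log g_{k+1}+\beta V_k$ for the reference value.

Subtracting, we get
$$\begin{aligned}\text{early:}\quad&\big|r_i^{k+1}-r_i^k-\beta V_k(e^{2r_i^k}-1)\big|\le\omega_k,\\ \text{late:}\quad&\big|y_i^{k+1}-y_i^k-\beta V_k(e^{2y_i^k}-1)\big|\le\omega_k,\end{aligned}\tag{18}$$
where $\omega_k=\widetilde O(M\eta_k)$. By (15), $\sum_{k<K}\omega_k=\widetilde O(M)=o(\delta)$.

**Step 3: condition (13) does not fail.** Initially $y_j^0\le-3\delta$ for all $j\in S$. A late epoch raises $y_j$ by at most $\omega_k$. For $j\in S\setminus E$, Eq. (8) gives $x_j^{k+1}<X_k\le\xi_k\le\xi_{k+1}/g_\star$. Hence
$$y_j^k\le-3\delta+o(\delta)\qquad(j\in S\setminus A,\ k\le K).\tag{19}$$
If $i\in A$ is early in epoch $k$, then $y_i^{k+1}\le r_i^{k+1}-\log g_\star\le-2\delta+\widetilde O(M)$. So $y_i^k\le-2\delta+o(\delta)$ for all $k\le K$. Together with (17), this shows that (13) holds at $K$. Therefore $\tau_K\ge L$.

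**Step 4: each member of $A$ changes status repeatedly.** Fix $i\in A$ and drop it from the notation. A *run* is a maximal interval of epochs in $[0,K)$ during which $i$ keeps the same status. Put $z^k=r^k$ in an early run and $z^k=-y^k$ in a late run.

Each run starts with $z\ge\delta$. For a late run this is (13). At $k=0$, the assumption $i\in E_\varepsilon$ gives $r^0\ge\varepsilon-3\delta=2\delta$. If an early run follows a late epoch $k$, then by (4),
$$r^{k+1}\ge r^k+\log\frac{g_{k+1}}{g_k}-o(1)\ge\log\frac{g_\star^2}{1+2\alpha}-o(1)\ge\delta .$$

Throughout a run, $z\le1/2$. This follows from (12) in the early case, and from $y^k>\log(g_\star/g_k)-2\delta$ in the late case. For $0\le z^k\le1/2$, Eq. (18) gives $z^{k+1}\ge(1+\beta V_k)z^k-\omega_k$. By induction, in a run that starts at epoch $a$,
$$z^k\ge\frac\delta2\prod_{a\le l<k}(1+\beta V_l)\ge\frac\delta2\,e^{\beta(\tau_k-\tau_a)/2}.\tag{20}$$
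So $\tau$ increases by at most $L/5+o(1)<L/4$ during any run.

Let $k_0=\lceil\log V_0/\log\lambda\rceil$. Since $V_0\le2M$, the first $2k_0$ epochs contribute only $\widetilde O(V_0\log(1/V_0))=o(1)$ to $\tau$. Thus there are at least four runs, and the last three begin after epoch $2k_0$.

**Step 5: the members of $A$ are nearly tied.** For $k\ge k_0$, Eqs. (16) and (17) give
$$\eta_k=\widetilde O(V_0),\qquad V_{k+1}-V_k=\widetilde O(V_0^2),\qquad\omega_k=\widetilde O(M)V_k .$$
Iterating (14) from $k_0$ then yields
$$d_k\le\alpha V_k/4+\widetilde O(V_0^2)\qquad(2k_0\le k\le K).\tag{21}$$

For $k\ge k_0$, both $r^{k+1}-r^k$ and $\log(g_k/g_\star)$ are $\widetilde O(V_0)$. Each of the last two runs therefore starts with $r=\log g_\star-2\delta+\widetilde O(V_0)$ and $y=-2\delta+\widetilde O(V_0)$. By the rule (12), $z$ can grow by only $\widetilde O(V_0)$ before the run ends. By (18) and (20), it grows by at least $\beta\delta V_k/4$ in each epoch.

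These two runs thus last $\widetilde O(1)$ epochs, uniformly in $i$. Write $V=V_K$ and $\Delta=\alpha^2V/(4g_\star)$. Throughout both runs and at $k=K$, we have $V_k=(1+o(1))V$ and, by (21),
$$0\le\log(g_k/g_\star)\le\Delta+o(V).$$

Let $a$ be the last early epoch. All later epochs decrease $y$, so (12) and (18) give
$$y^K\le y^{a+1}\le r^{a+1}-\log g_\star\le-2\delta+\beta(g_\star^2-1)V+o(V).$$
Let $a'$ be the last late epoch. Then $y^{a'}\ge-2\delta-\Delta-o(V)$, and that epoch changes $y$ by $O(\delta V)=o(V)$. All later epochs increase $r$, so
$$y^K\ge r^{a'+1}-\log g_K\ge y^{a'+1}-\log(g_K/g_\star)\ge-2\delta-2\Delta-o(V).$$
By (4), the numbers $\log c_i(Km)$, $i\in A$, therefore lie in an interval of length
$$\frac{\alpha^2V}{g_\star}\Big[(2-N_\star)(1-g_\star^{-2})+\frac12\Big]+o(V)\le\frac{16}{79}\cdot0.86\,\alpha V+o(V)<0.18\,\alpha V .$$

At time $Km$ we have $c_i^2=(1+o(1))V$ for all $i\in A$. Thus $p\ge(16/17-o(1))V$ and $\alpha p/5>0.18\,\alpha V$, which is the third balance condition. The second follows from (19) and $y_i^K=-2\delta+o(\delta)$. The first holds because $N(Km)=N_\star-o(1)>1$. ■

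## Appendix C. Proofs for Section 2.5

**Proof of Corollary 4.** The variables $Z_i=\sqrt n\,c_i(0)/\sigma$ are independent standard Gaussians. Let $Z_{\max}=\max_{i\le m}Z_i$ and $Q(z)=\Pr(Z_1\ge z)$. By standard concentration, with probability tending to one, (1) holds and
$$\Phi(0)\ge\nu\sigma^2/4,\qquad|N(0)-\sigma^2|\le n^{-1/3},\qquad c_{\max}^2\le(4\log n)/n .$$
On this event, $g(N(0))$ and all $G(N(0),c_i(0)^2)$, $i\in S$, equal $\rho+O(n^{-1/3})$.

We first count the coordinates above a threshold. For each integer $j\in[m^{\gamma/2},m)$, choose $z_j$ with $mQ(z_j)=j$. By the Chernoff bound, $\#\{i\le m:Z_i\ge z_j\}$ differs from $j$ by more than $j^{2/3}$ with probability at most $2e^{-j^{1/3}/3}$. A union bound and monotonicity give
$$\#\{i\le m:Z_i\ge z\}=(1+o_P(1))\,mQ(z),\tag{22}$$
uniformly over $z\ge0$ with $mQ(z)\ge2m^{\gamma/2}$.

Next, $W_m=mQ(Z_{\max})$ satisfies $\Pr(W_m>x)=(1-x/m)^m$, so it converges in distribution to $W$. Let $\Lambda=\sqrt{4\pi\log m}$. We have $Z_{\max}=(1+o_P(1))\sqrt{2\log m}$ and $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. Hence $e^{-Z_{\max}^2/2}=(1+o_P(1))W_m\Lambda/m$. For any threshold $z=(1+o_P(1/\log n))Z_{\max}/\rho$, it follows that
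$$mQ(z)=(1+o_P(1))\,\rho\,(m/\Lambda)^{\gamma}\,W_m^{1-\gamma}.\tag{23}$$

The set $E$ lies between two sets $\{i\le m:Z_i\ge z\}$ with thresholds of this form. Eqs. (22) and (23) therefore give the limit law for $|E|$.

In particular, $M=n^{\gamma-1+o_P(1)}$ tends to zero in probability, and $\varepsilon=O_P(\log^{-2}n)$. The threshold defining $E_\varepsilon$ then has the same form, so $|E_\varepsilon|/|E|\to1$ in probability.

Apply Theorem 3 with $\kappa=\nu\sigma^2/4$, taking for $A$ the set $E_\varepsilon$ and each of its singletons. Together with Theorem 2, this gives, with probability tending to one,
$$|E_\varepsilon|\le R_{\rm surv}\le|E|,\qquad|E_\varepsilon|\le R_{\lim}\le|E| .$$
The two correlation bounds follow from part 3 of Theorem 2, since $(1+2\alpha)^2\le9/4<3$. ■
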